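\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathbf K}
\newcommand{\M}{\mathbf M}
\newcommand{\X}{\mathbf X}
\newcommand{\I}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\Qn}{Q_{\mathrm{near}}}

\title{Koenigs' Function, Closest Pairs, and Compositional Kernel Matrices of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel matrix of an infinitely wide network when depth and sample size grow together. Liang and Tran-Bach found the rescaled limit of the compositional kernel at one pair of inputs, and located the depth needed to memorize $n$ inputs within a window of order $\log n$. We extend their limit theorem to both edges of the spectrum of the $n\times n$ matrix, with no Kesten--Stigum condition. The upper edge has a phase transition when the dimension of the input sphere equals four times the Schr\"oder constant of the activation. We then determine the memorization depth up to an additive constant, for random data under every scaling of sample size and dimension, and for sphere packings. No symmetry of the activation is assumed. For random data and activations with a linear component, we also identify the constant, which is either deterministic or has an explicit limit law.
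\end{abstract}

\section{Introduction}

A wide network with random weights defines a kernel, and each added layer composes this kernel with one fixed function \citep{DFS16,Poo16}. \citet{LT20} read this function as the generating function of a branching process. Their Theorem 3.4 derives the rescaled large-depth limit of the kernel from the Kesten--Stigum theorem. Their Theorems 4.3 and 4.6 bound the depth $L_\kappa$ at which all eigenvalues of the kernel matrix come within $\kappa$ of one. These results follow one entry of the matrix at a time. Passing from entries to eigenvalues loses a factor $n$, so the bounds on $L_\kappa$ differ by order $\log n$, which is the size of the upper bound itself.

In this paper we take the large-depth limit of the whole matrix. The main idea is to split the kernel according to the population size of the branching process. Large populations contribute a sparse matrix carried by the closest pairs of inputs. Small populations contribute a Gram matrix that concentrates around an integral operator. Comparing the two answers the following questions.

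\medskip\noindent\textbf{Limits and phase transitions of the spectrum.} Does the rescaled limit of the kernel describe the eigenvalues? Let $\mu$ be the mean offspring, $\gamma$ the slope of the generating function at its attracting fixed point, and $\alpha=\log(1/\gamma)/\log\mu$. For uniform data on $\mathbb S^{d-1}$, Theorem~\ref{thm:main} shows that the rescaled limit always describes the smallest eigenvalues. It describes the largest ones if $d-1<4\alpha$, and fails to if $d-1>4\alpha$. At $d-1=4\alpha$ the Kesten--Stigum condition decides.

\medskip\noindent\textbf{Exact depth of memorization.} How many layers does memorization take? Section~\ref{sec:mem} gives matching bounds. For example, take uniform data in fixed dimension and a centered activation with $\gamma>0$ that satisfies the Kesten--Stigum condition. Then
\[
L_\kappa=\max\Big\{\frac{\log n}{\log(1/\gamma)},\ \frac{4\log n}{(d-1)\log\mu}\Big\}+\frac{\log(1/\kappa)}{\log(1/\gamma)}+O_P(1).
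\]

\noindent\textbf{Best datasets.} Which inputs are memorized soonest? In every fixed dimension, sphere packings are optimal up to a bounded number of layers. Their depth has its own transition, at $d-1=2\alpha$ (Section~\ref{sec:pack}).

\subsection{Related Work}

The closest work is \citet{LT20}, whose setting and definitions we use. \citet{AAK21} proved that depth of order $\log(n/\delta)$ suffices to condition the kernel matrix when all correlations are at most $1-\delta$ in modulus. \citet{XPS20} linearized the kernel recursion at its fixed point, for a fixed dataset. Neither work determines the depth as $n$ grows. \citet{DMSV24} classified activations by the angular spectrum of the deep kernel. \citet{DMM26} showed that the renormalized kernel has a singular limit, and that the order of the singularity, compared with the dimension, governs the fluctuations of integrals of the network. That limit is essentially the function $Q$ below. An earlier transition at the Schr\"oder constant is that of \citet{NV03}, for harmonic moments of branching processes.

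Each mechanism in our proofs has a precedent in random matrix theory. Isolated large entries govern the spectral edge of heavy-tailed Wigner matrices \citep{Sos04,ABP09}. Fixed kernel matrices approximate their integral operators \citep{KG00,Bor08}. For $n\asymp d$, smooth kernel matrices are close to a linear kernel plus a rank-one term \citep{EK10}, and Theorem~\ref{thm:random}(i) adapts that argument to all depths and aspect ratios. The limit law of the closest pair on a sphere is in \citet{CFJ13}. For packings we borrow the shell counting used for Riesz energies \citep{KS98} and the Bassalygo--Elias averaging argument from coding theory.

\section{Preliminary}

\paragraph{Compositional kernels.}
Let $\sigma=\sum_k a_kh_k$ be an activation expanded in orthonormal Hermite polynomials, with $\sum_ka_k^2=1$. By Mehler's formula, one infinitely wide layer maps a correlation $s$ to $G(s)=\sum_ka_k^2s^k$. The depth-$L$ kernel is the iterate $G_L(s)=\EE s^{Z_L}$, where $(Z_L)$ is the Galton--Watson process with offspring law $(a_k^2)$. Put
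\[
\mu=\sum_kka_k^2,\qquad \mu_\star=\sum_{k\ge2}a_k^2\,k\log k.
\]
If $\mu>1$, let $\xi$ be the fixed point of $G$ in $[0,1)$ and let $\gamma=G'(\xi)\in[0,1)$.

\begin{assumption}[Supercritical activation]\label{as:1}
Throughout, $\mu>1$, and at least one of $\gamma>0$ and $\mu<\infty$ holds. The Schr\"oder constant $\alpha=\log(1/\gamma)/\log\mu\in[0,\infty]$ is then well defined.
\end{assumption}

\begin{assumption}[Centered activation]\label{as:2}
Where stated, $a_0=0$. Then $\xi=0$ and $\gamma=a_1^2$, and $\mu>1$ says only that $\sigma$ is nonlinear.
\end{assumption}

Call $G$ \emph{symmetric} if it is even or odd. In that case set $r(s)=|s|$ and $\iota=2$. Otherwise set $r(s)=s$ and $\iota=1$, and note that $s_*:=\max_{[-1,0]}|G|<1$.

\paragraph{Branching process.}
The next two propositions are classical; see \citet[Chapter I]{AN72}.

\begin{proposition}[Kesten--Stigum; \citealp{Sen68,Hey70}]\label{prop:SH}
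Let $1<\mu<\infty$. There are constants $c_L$ with $c_{L+1}/c_L\to\mu$ such that $Z_L/c_L$ converges almost surely to a finite $W$ with $\PP(W=0)=\xi$. If $\mu_\star<\infty$ we may and do take $c_L=\mu^L$. Otherwise $c_L/\mu^L\to0$.
\end{proposition}

Write $\phi(t)=\EE e^{-tW}$ and $\phi(\infty)=\xi$. For $s_L\in[0,1]$, bounded convergence gives
\begin{equation}\label{eq:scalar}
G_L(s_L)\to\phi(t)\qquad\text{whenever } c_L(1-s_L)\to t\in[0,\infty].
\end{equation}

\begin{remark}
For $\mu_\star<\infty$, \eqref{eq:scalar} is Theorem 3.4(ii) of \citet{LT20}. Part (iii) of that theorem states that, for $\mu_\star=\infty$ and $t>0$, every geometric rescaling has limit zero. This fails when $\mu<\infty$, since $G_L(e^{-t/\mu^L})\ge e^{-t}$ by Jensen's inequality. The classical statement \eqref{eq:scalar} replaces it.
\end{remark}

\begin{proposition}[\citealp{Koe84}]\label{prop:K}
If $\gamma>0$, then $Q=\lim_L\gamma^{-L}(G_L-\xi)$ exists locally uniformly in the open unit disc. It satisfies $Q\circ G=\gamma Q$, $Q(\xi)=0$ and $Q'(\xi)=1$.
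\end{proposition}

Write $Q(s)=\sum_kq_ks^k$, so that $q_k\ge0$ for $k\ge1$. By convexity the limit is increasing on $[\xi,1)$. Under Assumption~\ref{as:2} we have $\PP(Z_{L+1}=k)\ge\gamma\PP(Z_L=k)$, hence $\gamma^{-L}\PP(Z_L=k)\uparrow q_k$. Induction on $L$ gives
\begin{equation}\label{eq:taylor}
\gamma^{-L}G_L(s)=s+q_2(1-\gamma^L)s^2+\cdots,\qquad q_2=\frac{a_2^2}{\gamma(1-\gamma)}.
\end{equation}

\begin{definition}[Exit depth]
For $0<v\le1$, let $\tau(v)=\min\{L\ge0:G_L(1-v)\le(1+\xi)/2\}$.
\end{definition}

By Lemma~\ref{lem:iter}, $Q(1-v)=v^{-\alpha+o(1)}$ as $v\to0$. If $\mu_\star<\infty$, then $Q(1-v)\asymp v^{-\alpha}$ and $\tau(v)=\log_\mu(1/v)+O(1)$.

\paragraph{Kernel matrices.}
A dataset is a set $\cX=\{x_1,\dots,x_n\}\subset\mathbb S^{d-1}$, $d\ge2$, whose correlations $\rho_{ij}=\langle x_i,x_j\rangle$ satisfy $|\rho_{ij}|<1$ for $i\ne j$. We write $D=d-1$, and $\X$ for the matrix with rows $x_i$. \emph{Random data} means independent uniform points. For a function $f$, the matrix $\M[f]$ has zero diagonal and off-diagonal entries $f(\rho_{ij})$. The kernel matrix is thus
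\[
\K^{(L)}=\I+\M[G_L].
\]
Matrix norms are operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. The \emph{operator of $f$} is the integral operator with kernel $f(\langle x,z\rangle)$ under the uniform probability measure. If $D>2\alpha$, the kernel $Q-Q(0)$ is integrable, and its operator is compact and positive semidefinite. We list its eigenvalues, with multiplicity, as $\Lambda_1\ge\Lambda_2\ge\cdots$.

\begin{proposition}[Schur; \citealp{HJ91}, Section 5.5]\label{prop:schur}
The entrywise product satisfies $\|A\circ B\|\le\|A\|\|B\|$. If $A$ is positive semidefinite with unit diagonal, then $\|A\circ B\|\le\|B\|$.
\end{proposition}

\section{Kernel Matrix and Branching Process}\label{sec:limits}

\subsection{Warm up: Linearization}

Koenigs' function linearizes each entry of the kernel matrix. It does so in operator norm too, with constants that do not depend on the data.

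\begin{lemma}[Linearization in operator norm]\label{lem:lin}
Suppose Assumption~\ref{as:2} holds and $\gamma>0$. There are $c,C,L_0$, depending only on $\sigma$, such that for every dataset:
\begin{itemize}
\item[(i)] if $\|\K^{(L)}-\I\|<1$, then $\gamma^L\|\M[Q]\|\le Q(\|\K^{(L)}-\I\|)$;
\item[(ii)] if $L\ge L_0$ and $\gamma^L\|\M[Q]\|\le c$, then $\|\K^{(L)}-\I-\gamma^L\M[Q]\|\le C\gamma^{2L}\|\M[Q]\|^2$.
\end{itemize}
\end{lemma}

The kernel $Q$ is singular on the diagonal. For random data in fixed dimension, the closest pair has $1-\rho_{ij}\asymp n^{-4/D}$, which produces an entry of size $n^{4\alpha/D+o(1)}$. The typical entries produce an eigenvalue of order $n$. These sizes cross at $D=4\alpha$.

\subsection{Spectral limits and phase transitions}

Let $U_1<U_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with mean $\omega u^{D/2}$ on $(0,u]$, where
\[
\omega=\frac{\iota\,2^{D/2-1}\,\Gamma(d/2)}{\sqrt\pi\,D\,\Gamma(D/2)}.
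\]
We remove the constant feature by setting $\bar\K^{(L)}=\K^{(L)}-G_L(0)\one\one^\top$. For centered activations, $\bar\K^{(L)}=\K^{(L)}$.

\begin{theorem}[Rescaled limits and phase transitions: kernel matrices]\label{thm:main}
Let $1<\mu<\infty$, and take random data in a fixed dimension $d\ge2$. Let $n,L\to\infty$ with $c_Ln^{-4/D}\to t\in(0,\infty)$. The following limits hold in distribution, jointly over any finite set of indices $j$. At the lower edge,
\[
\lambda_{n+1-j}(\bar\K^{(L)})\to1-\phi(tU_j).
\]
At the upper edge there are three phases.
\begin{itemize}
\item[(i)] If $D<4\alpha$, or if $D=4\alpha$ and $\mu_\star=\infty$, then
$\lambda_j(\bar\K^{(L)})-(1-\xi)\to\phi(tU_j)-\xi$.
\item[(ii)] If $D=4\alpha$ and $\mu_\star<\infty$, then $\lambda_j(\bar\K^{(L)})-(1-\xi)$ converges to the $j$-th largest member of the multiset
$\{\phi(tU_i)-\xi\}_{i\ge1}\cup\{t^{-\alpha}\Lambda_i\}_{i\ge1}$.
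\item[(iii)] If $D>4\alpha$, then $n\gamma^L\to\infty$ and $\lambda_j(\bar\K^{(L)})/(n\gamma^L)\to\Lambda_j$.
\end{itemize}
\end{theorem}

In every phase, the smallest eigenvalue leaves zero at the depth where $c_L\asymp n^{4/D}$. In phases (i) and (ii) the matrix becomes well conditioned at the same depth. In phase (iii) its condition number is then still $n^{1-4\alpha/D+o(1)}$. The theorem rests on the following lemma, which applies to general inner-product kernels.

\begin{lemma}[Splitting by population size]\label{lem:split}
Take random data in fixed dimension. Let $F=F_n$ be deterministic power series with nonnegative coefficients such that, for some fixed $\beta,C>0$,
\begin{equation}\label{eq:hyp}
F(s)\le C\big(n^{4/D}(1-s)\big)^{-\beta},\qquad 0\le s<1.
\end{equation}
Let $F_-$ be the truncation of $F$ at degree $k_0=\lfloor n^{7/(2D)}\rfloor$, and $\nu_1\ge\nu_2\ge\cdots$ the eigenvalues of its operator. Let $e_1\ge e_2\ge\cdots$ be the numbers $|F(\rho_{ik})|$, $i<k$. For each fixed $j$:
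\begin{itemize}
\item[(a)] $\lambda_{n+1-j}(\M[F])=-e_j+o_P(1)$;
\item[(b)] if $n\nu_1=O(1)$, then $\lambda_j(\M[F])$ is within $o_P(1)$ of the $j$-th largest member of $\{e_i\}\cup\{n\nu_i\}$;
\item[(c)] if $\beta>D/4$, then $n\nu_1\to0$.
\end{itemize}
\end{lemma}

\section{Memorization Capacity of Compositions: Exact Depths}\label{sec:mem}

Assumption~\ref{as:2} holds in this section. Unlike \citet{LT20}, we do not require $G$ to be symmetric. Fix $\kappa_0<1$ and let $0<\kappa\le\kappa_0$. Constants, including those in $O(1)$, depend only on $\sigma$ and $\kappa_0$. We write $\log^+=\max\{\log,0\}$.

\begin{definition}[Memorization depth]
$L_\kappa=\min\{L\ge0:\|\K^{(L)}-\I\|\le\kappa\}$.
\end{definition}

If $\|\M[G_L]\|\le1$, Proposition~\ref{prop:schur} gives $\|\M[G_{L+1}]\|\le G(\|\M[G_L]\|)\le\|\M[G_L]\|$. Hence
\begin{equation}\label{eq:mono}
L_\kappa\le L\iff\|\M[G_L]\|\le\kappa.
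\end{equation}

\begin{theorem}[Memorization depth: arbitrary data]\label{thm:any}
Let $\gamma>0$. For every dataset,
\[
\log_{1/\gamma}\frac{\|\M[Q]\|}{Q(\kappa)}\le L_\kappa\le\max\Big\{L_0,\Big\lceil\log_{1/\gamma}\frac{(1+C\kappa)\|\M[Q]\|}{\kappa}\Big\rceil\Big\}.
\]
In particular, $L_\kappa=\log^+_{1/\gamma}(\|\M[Q]\|/\kappa)+O(1)$.
\end{theorem}

The two logarithms differ by $O(\kappa)$. For small $\kappa$, and beyond depth $L_0$, they leave at most two values for $L_\kappa$.

\subsection{Random data}

For $y>0$ and $q\ge0$, define
\[
B(y,q)=\begin{cases}y+2\sqrt y,& q\le1+y^{-1/2},\\ qy+(q-1)^{-1},& q>1+y^{-1/2}.\end{cases}
\]

\begin{theorem}[Memorization depth: random data]\label{thm:random}
Let $\gamma>0$ and $n\to\infty$. For arbitrary sequences $d=d(n)\ge2$ and $\kappa=\kappa(n)\le\kappa_0$,
\begin{equation}\label{eq:depth}
L_\kappa=\log^+_{1/\gamma}\frac{\sqrt{n/d}+n/d+Q(1-n^{-4/D})}{\kappa}+O_P(1).
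\end{equation}
More precisely:
\begin{itemize}
\item[(i)] If $d\to\infty$, at any rate, then in probability
\[
\sup_{L\ge0}\Big|\frac{\|\K^{(L)}-\I\|}{\gamma^LB\big(n/d,\,q_2(1-\gamma^L)\big)}-1\Big|\to0.
\]
\item[(ii)] If $d$ and $\kappa$ are fixed and $D>4\alpha$, then $L_\kappa=\big\lceil\log_{1/\gamma}(n\Lambda_1/\kappa)+o_P(1)\big\rceil$.
\item[(iii)] If $d$ and $\kappa$ are fixed, $D\le4\alpha$, and $c_Ln^{-4/D}\to t\in(0,\infty)$, then
\[
\PP(L_\kappa\le L)\to\exp\big\{-\omega\,(\phi^{-1}(\kappa)/t)^{D/2}\big\}.
\]
The one exception is $D=4\alpha$ with $\mu_\star<\infty$. There this limit holds for $t^{-\alpha}\Lambda_1<\kappa$, and the limit is zero for $t^{-\alpha}\Lambda_1>\kappa$.
\end{itemize}
\end{theorem}

Formula \eqref{eq:depth} covers the regimes $\log n\le cd$ and $\log n\ge Cd$ of \citet{LT20}, and the range between them. It shows that the ratio $\log n/d$ is not what separates the phases. When $D>4\alpha$ and $n\ge d$, the depth is $\log_{1/\gamma}(n/(d\kappa))+O_P(1)$, however large $n$ is, and $\mu$ drops out. When $n\asymp d$ and $\kappa$ is fixed, a bounded depth suffices. Part (i) identifies it, except at the isolated values of $\kappa$ where the answer jumps.

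\subsection{Sphere packings}\label{sec:pack}

\begin{definition}[Maximum polarized packing]
A dataset is a maximum polarized packing if, for some $\theta\in(0,\pi/2)$, it has the largest cardinality among sets with $|\rho_{ij}|<\cos\theta$ for all $i\ne j$.
\end{definition}

\begin{theorem}[Memorization depth: packings]\label{thm:pack}
Let $\gamma>0$, and let $\cX$ be a maximum polarized packing with $\log n\ge C_0d$, where $C_0$ is a large constant. Put
\[
H_n=n\sum_{1\le\ell\le(\log_2n)/D}2^{-\ell D}Q(1-4^{-\ell}).
\]
\begin{itemize}
\item[(i)] If $D\le2\alpha$, then $L_\kappa=\log_{1/\gamma}(H_n/\kappa)+O(1)$. When $\mu_\star<\infty$, we have $H_n\asymp n^{2\alpha/D}$ for $D<2\alpha$ and $H_n\asymp n\log n$ for $D=2\alpha$.
\item[(ii)] If $D>2\alpha$, then $L_\kappa=\log_{1/\gamma}(\|\X\|^2/\kappa)+O(1)$, and
$n/d\le\|\X\|^2\le n(d^{-1/2}+\pi n^{-1/D})^2$.
In particular, $L_\kappa=\log_{1/\gamma}(n/(d\kappa))+O(1)$ when $n\ge d^{D/2}$.
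\end{itemize}
The lower bounds on $L_\kappa$ hold for every dataset of size $n$.
\end{theorem}

So packings are optimal up to $O(1)$ layers in each fixed dimension. Random data are optimal too when $D>4\alpha$. When $D<2\alpha$ and $\kappa$ is fixed, they need asymptotically twice the optimal depth. For $n<d^{D/2}$, part (ii) is sharp in terms of $\|\X\|$, but our bounds on $\|\X\|$ leave $O(\log d)$ layers undetermined. The proof separates a global and a local contribution.

\begin{lemma}[Global and local parts]\label{lem:geom}
Let $\gamma>0$ and $\Qn(s)=Q(r(s))\,1\{r(s)\ge\cos(1/6)\}$. For every dataset,
\[
1+\|\M[Q]\|\asymp\|\X\|^2+\|\M[\Qn]\|.
\]
\end{lemma}

\subsection{Activations without a linear component}

When $a_1=0$, as for even activations, correlations decay doubly exponentially.

\begin{theorem}[Memorization depth: $\gamma=0$]\label{thm:bott}
Let $\gamma=0$, and let $m\ge2$ be the least index with $a_m\ne0$. Put $b=\log(2/\kappa)$, $\tau_1=\tau(n^{-2/D})$ and $\tau_2=\tau(n^{-4/D})$. For a large constant $C_0$:
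\begin{itemize}
\item[(i)] For a maximum polarized packing with $\log n\ge C_0d$, we have $L_\kappa=\tau_1+\log_m(d+b)+O(1)$. The lower bound holds for every dataset of that size.
\item[(ii)] For random data with $n\to\infty$ and $\log n\ge C_0d$,
\[L_\kappa=\max\{\tau_1+\log_md,\ \tau_2+\log_mb\}+O_P(1).\]
\item[(iii)] For random data with $n\to\infty$ and $\log n\le C_0d$,
\[L_\kappa=\log_m^+\frac{\log(n/\kappa)}{\log(2+d/\log n)}+O_P(1).\]
\end{itemize}
\end{theorem}

The only nonlinear centered activations that we leave untreated have both $a_1=0$ and $\mu=\infty$.

\section{Examples}

For a centered and normalized activation and a standard Gaussian $g$, we have $\gamma=(\EE[g\sigma(g)])^2$, and $\mu=\EE[\sigma'(g)^2]$ when $\mu$ is finite. The table lists these constants after centering and normalizing. Its last column gives the dimensions with $D<4\alpha$, in which the closest pair sets the memorization depth of random data.

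\begin{center}
\begin{tabular}{lcccc}
\toprule
Activation&$\gamma$&$\mu$&$\alpha$&Closest-pair phase\\
\midrule
ReLU&$\pi/(2\pi-2)$&$\pi/(\pi-1)$&$\approx0.81$&$d\le4$\\
$\sin x$&$1/\sinh1$&$\coth1$&$\approx0.59$&$d\le3$\\
$\operatorname{sign}x$&$2/\pi$&$\infty$&$0$&none\\
$|x|$&$0$&$\pi/(\pi-2)$&$\infty$&every fixed $d$\\
\bottomrule
\end{tabular}
\end{center}

The critical phase also occurs. For $G(s)=\gamma s+(1-\gamma)s^2$, the constant $\alpha=\log(1/\gamma)/\log(2-\gamma)$ takes every value above one.

\appendix
\section{Proofs}

Below, ``w.h.p.'' means with probability tending to one. We often use that $|f|\le g$ implies $\|\M[f]\|\le\|\M[g]\|$, and that the norm of a symmetric matrix is at most its largest absolute row sum.

\subsection{Auxiliary estimates}

\begin{lemma}[Iterates near one]\label{lem:iter}
Put $s_0=(1+\xi)/2$ and $F_L=G_L-G_L(0)$.
\begin{itemize}
\item[(a)] For $0<v\le w\le1$, we have $\tau(v)-\tau(w)\le C\log(w/v)+C$. Also $\tau(v)/\log(1/v)\to1/\log\mu$ as $v\to0$. If $\mu<\infty$, then $\tau(v)-\tau(w)\ge\log_\mu(w/v)-C$ and $c_{\tau(v)}\asymp1/v$.
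\item[(b)] If $\gamma>0$, then $Q(1-v)\asymp\gamma^{-\tau(v)}$ for $v\le1-s_0$.
\item[(c)] Let $\mu<\infty$, $0<\beta<\alpha$ and $s_1<1$. If $G_L(1-v)\le s_1$, then $F_L(s)\le C_{\beta,s_1}(v/(1-s))^\beta$ on $[0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
One application of $G$ multiplies $1-s$ by $(1-G(s))/(1-s)$. This factor increases in $s$, exceeds one at $s_0$, and tends to $\mu$ as $s\to1$. Counting steps, and using that $G$ is increasing, gives the three estimates on $\tau$.

For $v\le1-s_0$, the point $G_{\tau(v)}(1-v)$ lies in $[G(s_0),s_0]$, a compact subset of $(\xi,1)$. By \eqref{eq:scalar}, $vc_{\tau(v)}$ therefore stays away from $0$ and $\infty$. Applying $Q$ to the same point gives (b).

Part (c) is trivial for $s>1-v$. Otherwise put $j=\lfloor\log_\mu((1-s)/v)\rfloor$, so that $s\le G_j(1-v)$. Since $G'(\xi)<\mu^{-\beta}$,
\[
G_L(s)\le G_j(G_L(1-v))\le G_j(s_1)\le\xi+C\mu^{-\beta j}.
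\]
Finally $\xi-G_L(0)\le\mu^{-\beta L}\le Cv^\beta$, because $G'\le\gamma$ on $[0,\xi]$ and $1-s_1\le\mu^Lv$.
\end{proof}

Let $T$ be the inner product of two independent uniform points. Its density is $\zeta_d(1-s^2)^{D/2-1}$, with $\zeta_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma(D/2))\asymp\sqrt d$. The operator of $f$ has norm at most $\EE|f(T)|$. For random data, the $\rho_{ij}$ with $i<j$ are pairwise independent, by rotation invariance. The \emph{projective angle} $\vartheta_{ij}=\arccos|\rho_{ij}|$ is a metric on the sphere modulo sign. Let $V(u)$ be the measure of a ball of radius $u$ in this metric.

\begin{lemma}[Caps and closest pairs]\label{lem:caps}
For $0<v\le u\le\pi/2$,
\[
(\sin u/\sin v)^D\le V(u)/V(v)\le(u/v)^D,\qquad (2v/\pi)^D\le V(v)\le\sin^Dv.
\]
For random data in fixed dimension, the smallest of the numbers $n^{4/D}(1-r(\rho_{ij}))$, $i<j$, taken in increasing order, converge jointly in distribution to $U_1,U_2,\dots$.
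\end{lemma}

\begin{proof}
$V(u)$ is proportional to $\int_0^u\sin^{D-1}x\,dx=\int_0^{\sin u}w^{D-1}(1-w^2)^{-1/2}dw$. Rescaling the variable in the first integral gives the upper bound on the ratio, and in the second the lower bound. Taking $u=\pi/2$ bounds $V(v)$.

By the density of $T$, the expected number of pairs with $n^{4/D}(1-r(\rho_{ij}))\le u$ tends to $\omega u^{D/2}$. Fix disjoint bounded intervals, and form one indicator for each pair and interval. Call two indicators neighbors if their pairs intersect; each indicator is independent of the family of its non-neighbors. By \citet[Theorem 2]{AGG89}, the total variation distance to independent Poisson variables is at most a constant times the sum, over neighbors, of the products of means and the means of products of distinct indicators. Pairwise independence makes this $O(n^3\cdot n^{-4})$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:limits}}

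\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Since $Q\circ G_L=\gamma^LQ$, we have $\gamma^L\M[Q]=\sum_{k\ge1}q_k\M[G_L]^{\circ k}$. Proposition~\ref{prop:schur} gives (i).

For (ii), let $\Psi(u)=u+\sum_{k\ge2}\psi_ku^k$ be the local inverse of $Q$ at zero. Choose $\delta>0$ with $\Psi(Q(v))=v$ for $|v|\le\delta$. Choose $c\le Q(\delta)$ below the radius of convergence of $\Psi$. Every off-diagonal entry $v=G_L(\rho_{ij})$ satisfies $|Q(v)|\le\gamma^L\|\M[Q]\|\le c$.

We claim that $|v|\le\delta$. If $\rho_{ij}\ge0$ or $G$ is odd, this follows from $Q(|v|)=|Q(v)|$. Otherwise $G$ is not symmetric, since $a_1\ne0$, and $|v|\le G_{L-1}(s_*)\le\delta$ once $L\ge L_0$. Hence $\M[G_L]=\gamma^L\M[Q]+\sum_{k\ge2}\psi_k(\gamma^L\M[Q])^{\circ k}$, and Proposition~\ref{prop:schur} bounds the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $F_+=F-F_-$ and $s_n=1-n^{-7/(2D)}$. By \eqref{eq:hyp},
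\[
\eta:=F_-(1)\le s_n^{-k_0}F(s_n)\le Cn^{-\beta/(2D)}.
\]

\textbf{Decomposition.} Call a pair \emph{close} if $1-|\rho_{ik}|<n^{-13/(4D)}$, and \emph{very close} if $1-|\rho_{ik}|<n^{-4/D}\log n$. A pair is close with probability $O(n^{-13/8})$. Two close pairs share a point with probability $O(n^{3-13/4})$, so w.h.p.\ the close pairs form a matching. We work on this event.

Let $P=\M[F_-]+\eta\I$, which is positive semidefinite. Let $S$ agree with $\M[F]$ on very close pairs and vanish elsewhere. The matrix $\M[F]-P-S$ has diagonal $-\eta$. Its other entries are bounded in modulus
\begin{itemize}
\item by $\eta$ on very close pairs;
\item by $C(\log n)^{-\beta}$ on the other close pairs, by \eqref{eq:hyp};
\item by $F(s_n)\big((1-n^{-13/(4D)})/s_n\big)^{k_0}\le C\exp(-n^{1/(4D)}/2)$ on all remaining pairs.
\end{itemize}
The first two kinds lie on a matching. Therefore $\|\M[F]-P-S\|=o(1)$.

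The nonzero eigenvalues of $S$ are $\pm|F(\rho_{ik})|$ over the very close pairs, and all other entries of $\M[F]$ are $o(1)$. So the $j$-th largest and $j$-th smallest eigenvalues of $S$ are $\pm e_j+o(1)$. Let $\Pi$ be the coordinate projection onto the points of the very close pairs and $j$ further points. The same description of the eigenvalues holds for $S$ restricted to the range of $\Pi$. The rank of $\Pi$ is $O_P((\log n)^{D/2})$, so
\begin{equation}\label{eq:proj}
\|\Pi P\Pi\|\le\eta\operatorname{rank}\Pi=o_P(1).
\end{equation}

\textbf{Lower edge.} Since $P\succeq0$, we have $\lambda_{n+1-j}(P+S)\ge-e_j-o(1)$. Cauchy interlacing on the range of $\Pi$, together with \eqref{eq:proj}, gives the reverse inequality up to $o_P(1)$. This proves (a).

\textbf{Upper edge.} The polynomial kernel $F_-$ has a Mercer representation $F_-(\langle x,z\rangle)=\langle\Phi(x),\Phi(z)\rangle$ in dimension $N\le(k_0+1)^d$. Here $\|\Phi(x)\|^2=\eta$, and $\Sigma=\EE\Phi\Phi^\top$ has eigenvalues $\nu_i$. The matrix Bernstein inequality \citep[Section 1.6]{Tro15} gives
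\[
\EE\Big\|\sum_{i=1}^n\Phi(x_i)\Phi(x_i)^\top-n\Sigma\Big\|\le C\Big(\sqrt{n\nu_1\eta\log 2N}+\eta\log2N\Big)\to0.
\]
The sum has the same nonzero eigenvalues as $P$. Thus $\lambda_i(P)=n\nu_i+o_P(1)$. By \eqref{eq:proj}, $\|P\Pi\|^2\le\|P\|\|\Pi P\Pi\|=o_P(1)$. So $P$ is within $o_P(1)$ of $P'=(\I-\Pi)P(\I-\Pi)$. The matrices $P'$ and $S$ act on orthogonal subspaces, and Weyl's inequality gives (b).

For (c), choose $\beta'\le\beta$ in $(D/4,D/2)$. As $F_-\le\eta\le C$ on $[0,1]$, the bound \eqref{eq:hyp} holds for $F_-$ with exponent $\beta'$. Hence
$n\nu_1\le n\EE F_-(|T|)\le Cn^{1-4\beta'/D}\,\EE(1-|T|)^{-\beta'}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\bar\K^{(L)}=(1-G_L(0))\I+\M[F_L]$ and $G_L(0)\to\xi$. By \eqref{eq:scalar}, $G_L(1-n^{-4/D})\to\phi(t)<1$. Lemma~\ref{lem:iter}(c) then shows that $F=F_L$ satisfies \eqref{eq:hyp} for every $\beta\in(0,\alpha)$.

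If $G$ is symmetric, then $|F_L(s)|=F_L(|s|)$. If not, $F_L\to0$ uniformly on $[-1,0]$, because $G_{L-1}\to\xi$ uniformly on $[-s_*,s_*]$. In both cases, Lemma~\ref{lem:caps} and \eqref{eq:scalar} give $e_j\to\phi(tU_j)-\xi$ jointly in distribution. Lemma~\ref{lem:split}(a) now gives the lower edge. Parts (b) and (c) give the upper edge for $D<4\alpha$.

Now let $D\ge4\alpha$, so $\gamma>0$. For any $\beta>\alpha$,
\begin{equation}\label{eq:dom}
\gamma^{-L}F_L(|s|)\le Q(\max\{|s|,\xi\})+1\le C(1-|s|)^{-\beta}.
\end{equation}
The right side is integrable under the law of $T$ if $\beta<D/2$. For $|s|<v<1$, the terms of $\gamma^{-L}F_L(s)$ above degree $k_0$ sum to at most $(|s|/v)^{k_0}\gamma^{-L}F_L(v)\to0$. So the truncation of $\gamma^{-L}F_L$ tends to $Q-Q(0)$ pointwise, and in $L^1$ by dominated convergence. The operators converge in norm, whence $\gamma^{-L}\nu_j\to\Lambda_j$.

If $D=4\alpha$, then $n\gamma^L=nc_L^{-\alpha}(c_L/\mu^L)^\alpha$. This tends to $t^{-\alpha}$ if $\mu_\star<\infty$ and to zero otherwise. Lemma~\ref{lem:split}(b) gives (ii) and the rest of (i).

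If $D>4\alpha$, take $\beta\in(\alpha,D/4)$ and $F=F_L/(n\gamma^L)$. By \eqref{eq:dom}, this $F$ satisfies \eqref{eq:hyp} with a constant $Cn^{4\beta/D-1}\to0$. By a union bound, $n^{4/D}(1-\max_{i\ne k}|\rho_{ik}|)$ is bounded away from zero in probability, so $e_1=o_P(1)$. Lemma~\ref{lem:split} gives, in probability,
\begin{equation}\label{eq:bulk}
\lambda_j(\M[F_L])/(n\gamma^L)\to\Lambda_j,\qquad\lambda_n(\M[F_L])/(n\gamma^L)\to0.
\end{equation}
As $n\gamma^L=n^{1-4\alpha/D+o(1)}$, part (iii) follows. Note that the derivation of \eqref{eq:bulk} used only $D>4\alpha$ and $n,L\to\infty$. It is valid for $\mu=\infty$ too.
\end{proof}

\subsection{Proofs in Section~\ref{sec:mem}}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The lower bound is Lemma~\ref{lem:lin}(i) at $L=L_\kappa$. For the upper bound, enlarge $C$ so that $C\ge1/c$. At the stated depth, $u=\gamma^L\|\M[Q]\|\le\kappa/(1+C\kappa)\le c$. Lemma~\ref{lem:lin}(ii) gives $\|\K^{(L)}-\I\|\le u(1+Cu)\le\kappa$. The last claim follows from $Q(\kappa)=\kappa+O(\kappa^2)$.
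\end{proof}

\subsubsection{Random data}

\begin{proof}[Proof of Theorem~\ref{thm:random}(i)]
Put $y=n/d$ and $\beta=\alpha+1$.

\textbf{Reduction to a rank-one perturbation.} For every $L$, the terms of degree at least three in \eqref{eq:taylor} are bounded by $\sum_{k\ge3}q_k|s|^k\le C|s|^3(1-s^2)^{-\beta}$. The density of $T$ gives $\EE[T^6(1-T^2)^{-2\beta}]=O(d^{-3})$. So these terms form a matrix of Frobenius norm $O_P(nd^{-3/2})=o_P(y)$, uniformly in $L$.

Let $f(s)=s^2-1/d$. The only nonzero eigenvalue of its operator is $2/(d(d+2))$, with multiplicity less than $d^2$. Sorting closed walks of length four by their number of distinct points,
\[
\EE\operatorname{tr}\M[f]^4\le16n^4d^{-6}+2n^3(\EE f(T)^2)^2+n^2\EE f(T)^4\le Cy^4(d^{-2}+n^{-1}).
\]
Thus $\|\M[f]\|=o_P(y)$. Define $A(q)=\X\X^\top-\I+(q/d)\one\one^\top$. We have shown that
\[
\sup_L\big\|\gamma^{-L}\M[G_L]-A(q_2(1-\gamma^L))\big\|=o_P(y).
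\]
Both $\|A(q)\|$ and $B(y,q)$ are $y$-Lipschitz in $q$, and $B(y,q)\ge y$. So it suffices to prove $\|A(q)\|/B(y,q)\to1$ in probability for each fixed $q\ge0$. Passing to subsequences, assume $y\to y_0\in[0,\infty]$.

\textbf{The case $y_0=\infty$.} The matrix $A(q)+\I$ is the Gram matrix of the vectors $(x_i,\sqrt{q/d})$. Sub-Gaussian covariance estimation gives $\|y^{-1}\X^\top\X-\I\|=O_P(y^{-1/2})$ \citep[Theorem 4.6.1]{Ver18}. Also $\EE\|n^{-1}\sum_i\sqrt d\,x_i\|^2=1/y$. So the sum of the outer products of these vectors is $y\operatorname{diag}(\I,q)+o_P(y)$. Its norm is asymptotic to $y\max\{1,q\}\sim B(y,q)$.

\textbf{The case $y_0<\infty$.} Obtain $\X$ by normalizing the rows of a matrix $Y$ with independent $\mathcal N(0,1/d)$ entries. The row norms are $1+O_P(\sqrt{\log n/d})$ uniformly, so $\|\X\X^\top-YY^\top\|=o_P(\sqrt y)$. By \citet[Theorem II.13]{DS01}, the spectrum of $YY^\top-\I$ lies in $[-2\sqrt y,\,y+2\sqrt y]$, up to $o_P(\sqrt y)$.

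If $y_0=0$, the spectral distribution of $(YY^\top-\I)/\sqrt y$ tends to the semicircle law on $[-2,2]$ \citep{BY88}. The rank-one term has norm $qy=o(\sqrt y)$. Hence $\|A(q)\|\sim2\sqrt y\sim B(y,q)$.

If $y_0>0$, then $YY^\top$ is orthogonally invariant. Its spectral distribution tends to the Marchenko--Pastur law, and its top eigenvalue to the edge $(1+\sqrt{y_0})^2$. The Cauchy transform $g$ of that law equals $1/(y_0+\sqrt{y_0})$ at the edge, and $g^{-1}(w)=1/w+1/(1-y_0w)$. By \citet[Theorem 2.1]{BN11}, adding a rank-one matrix with eigenvalue $z>0$ moves the top eigenvalue to $g^{-1}(1/z)$ if $z>y_0+\sqrt{y_0}$, and leaves it at the edge otherwise. With $z=qy_0$, this says $\lambda_1(A(q))\to B(y_0,q)$. The smallest eigenvalue is at least $-2\sqrt{y_0}-o_P(1)$, so it does not affect the norm.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:random}]
Part (ii) follows from \eqref{eq:mono} and \eqref{eq:bulk}, applied at the depths $\lceil x+\epsilon\rceil$ and $\lceil x-\epsilon\rceil-1$, where $x=\log_{1/\gamma}(n\Lambda_1/\kappa)$ and $\epsilon>0$.

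In (iii) we have $\alpha>0$, so $\mu<\infty$. By Theorem~\ref{thm:main}, $\|\M[G_L]\|$ converges in distribution to $\phi(tU_1)$, or to $\max\{\phi(tU_1),t^{-\alpha}\Lambda_1\}$ in the exceptional case. Now use \eqref{eq:mono} and $\PP(U_1\ge u)=\exp(-\omega u^{D/2})$.

It remains to prove \eqref{eq:depth}. Let $\Delta$ be the numerator there. By Theorem~\ref{thm:any}, it suffices that $\log(\|\M[Q]\|/\Delta)$ be tight. We may check this along subsequences on which $d\to\infty$ or $d$ is constant.

If $d\to\infty$, letting $L\to\infty$ in (i) gives $\|\M[Q]\|\sim B(y,q_2)\asymp\sqrt y+y$ in probability. With $\beta=\alpha+1$ we have $Q(s)\le C((1-s)^{-\beta}-1)$ on $[0,1)$. For $D\ge4\beta$, concavity gives $Q(1-n^{-4/D})\le C(n^{4\beta/D}-1)\le4C\beta n/D$. So $\Delta\asymp\sqrt y+y$ too.

If $d$ is constant, Theorem~\ref{thm:any} at $\kappa=1/2$ reduces the claim to $L_{1/2}=\log_{1/\gamma}\Delta+O_P(1)$. For $D>4\alpha$ we have $\Delta\asymp n$, and (ii) applies. For $D\le4\alpha$, put $\ell=\tau(n^{-4/D})$, so that $c_\ell\asymp n^{4/D}$. Part (iii), applied along subsequences at depths $\ell+j$ with $j$ fixed, shows that $L_{1/2}-\ell$ is tight. Finally $Q(1-n^{-4/D})\asymp\gamma^{-\ell}=\mu^{\alpha\ell}\ge c\,c_\ell^\alpha\ge c'n$, so $\Delta\asymp\gamma^{-\ell}$.
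\end{proof}

\subsubsection{Sphere packings}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
The row sums of $\M[s^2]$ are at most $\|\X\|^2$, and $\|\X\|\ge1$. If $G$ is not odd, then $Q=\gamma^{-1}Q\circ G$ extends continuously to $-1$. So in all cases $|Q(s)-s|\le Cs^2+\Qn(s)$, which gives the upper bound on $1+\|\M[Q]\|$.

For the lower bound, set $p(s)=s$ if $G$ is odd. Otherwise set $p(s)=s((1+s)/2)^k$, with $k$ so large that
\[
p(s)Q(s)\ge-s^2/8\qquad\text{on }(-1,1).
\]
This is possible because $sQ(s)\ge0$ on $[-\delta',1)$ for some $\delta'>0$, and $Q$ is bounded on $[-1,-\delta']$. For odd $G$ the inequality is automatic. The matrix $\I+\M[p]$ is positive semidefinite with unit diagonal, so $\|\M[pQ]\|\le\|\M[Q]\|$.

Choose $\delta\in(0,1)$ with $p\ge1/2$ on $[1-\delta,1]$, and let $J=\{s\in[-1,1]:r(s)\le1-\delta\}$. Outside $J$ we have $Q(r(s))\le2p(s)Q(s)$. Hence $\Qn\le Cs^2+2pQ$ everywhere, and
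\begin{equation}\label{eq:near}
\|\M[\Qn]\|\le C\|\X\|^2+2\|\M[Q]\|.
\end{equation}

For $0<z<1$ put $R(s)=Q(s)-Q(zs)-(1-z)s=\sum_{k\ge2}q_k(1-z^k)s^k$. The function $(Q(s)-s)/s^2$ is continuous on the compact interval $J$. So we can fix $z$ with $|R|\le s^2/8$ on $J$. Outside $J$, $|R(s)|\le Q(r(s))$. Thus $|R|\le\frac38s^2+2pQ$ everywhere. The series $Q-R$ has nonnegative coefficients, linear coefficient one, and a finite value $C$ at $s=1$. Therefore $\M[Q-R]+C\I\succeq\X\X^\top$, and
\[
\|\X\|^2\le C+\|\M[Q]\|+\|\M[R]\|\le C+3\|\M[Q]\|+\tfrac38\|\X\|^2.
\]
Together with \eqref{eq:near}, this proves the lemma.
\end{proof}

For a maximum polarized packing, the projective balls of radius $\theta$ around the points cover the sphere, and those of radius $\theta/2$ are disjoint. Lemma~\ref{lem:caps} and a comparison of volumes give
\begin{equation}\label{eq:count}
n^{-1/D}\le\theta\le\pi n^{-1/D},\qquad\#\{j\ne i:\vartheta_{ij}\le u\}\le(3u/\theta)^D\le n(3u)^D.
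\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Every dataset has $\|\X\|^2\ge\operatorname{tr}(\X^\top\X)/d=n/d$. For large $C_0$, Lemma~\ref{lem:geom} therefore gives $\|\M[Q]\|\asymp\|\X\|^2+\|\M[\Qn]\|$. By Theorem~\ref{thm:any}, it remains to estimate these two terms.

\textbf{Upper bound on the local term.} For $\ell\ge1$, consider the shell $2^{-\ell}/6<\vartheta_{ij}\le2^{-\ell}/3$ around $x_i$. By \eqref{eq:count}, it holds at most $n2^{-\ell D}$ points, and it is empty if $\ell>(\log_2n)/D$. On it, $\Qn\le CQ(1-4^{-\ell})$ by Lemma~\ref{lem:iter}(a,b). Summing over shells gives $\|\M[\Qn]\|\le CH_n$.

If $D>2\alpha$, fix $\beta>\alpha$ with $2\beta<\lfloor2\alpha\rfloor+1$. Then $H_n\le Cn\sum_{\ell\ge1}2^{-\ell(D-2\beta)}\le Cn2^{-D}\le C\|\X\|^2$. This gives the first formula in (ii). If $D\le2\alpha$, then $d$ is bounded and $\|\X\|^2\le n\le CH_n$. This gives the upper bound in (i).

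\textbf{Lower bound on the local term.} Let $D\le2\alpha$, so $\mu<\infty$, and let $\cX$ be any dataset. By Lemma~\ref{lem:iter}(a,b), $\sum_{k\le\ell}Q(1-4^{-k})\le CQ(1-4^{-\ell})$. Hence
\[
\Qn(s)\ge c\sum_{\ell\ge4}Q(1-4^{-\ell})\,1\{s\ge1-4^{-\ell}\}.
\]
Partition the sphere into at most $C2^{\ell D}$ cells of diameter at most $2^{-\ell}$. By Cauchy--Schwarz, at least $n^22^{-\ell D}/C-n$ ordered pairs of distinct points share a cell. This is at least $cn^22^{-\ell D}$ for $\ell\le(\log_2n)/D-C'$. Consecutive terms of $H_n$ are comparable, so omitting boundedly many at each end costs a constant factor. Thus $\|\M[\Qn]\|\ge\one^\top\M[\Qn]\one/n\ge cH_n$. The orders of $H_n$ in (i) follow from $Q(1-v)\asymp v^{-\alpha}$.

\textbf{The global term.} Fix a unit vector $w$ and $s>0$. Let $E=\{x:|\langle x,w\rangle|\ge s\}$ and $E'=\{x:|\langle x,w\rangle|\ge s-\theta\}$. For every rotation $O$, the set $(\cX\cap E)\cup(O\cX\setminus E')$ has all projective angles above $\theta$. Since $\cX$ has maximum size, $|\cX\cap E|\le|O\cX\cap E'|$. Averaging over $O$ gives $|\cX\cap E|\le n\PP(|T|+\theta\ge s)$. Integrating against $2s\,ds$,
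\[
\sum_i\langle x_i,w\rangle^2\le n\EE(|T|+\theta)^2\le n(d^{-1/2}+\theta)^2.
\]
Now use \eqref{eq:count}.
\end{proof}

\subsubsection{Activations without a linear component}

\begin{proof}[Proof of Theorem~\ref{thm:bott}]
Here $\mu<\infty$ by Assumption~\ref{as:1}. Iterating $a_m^2s^m\le G(s)\le s^m$ gives
\begin{equation}\label{eq:double}
(a_m^2s)^{m^L}\le G_L(s)\le s^{m^L},\qquad0\le s\le1.
\end{equation}
Put $\hat\tau(u)=\tau(1-\cos u)$ and $v=n^{-1/D}$. Lemma~\ref{lem:iter}(a) gives $\hat\tau(v)=\tau_1+O(1)$ and $\hat\tau(v^2)=\tau_2+O(1)$. From \eqref{eq:double},
\begin{align}
L\ge\hat\tau(u)&\implies G_L(\cos u)\le2^{-m^{L-\hat\tau(u)}},\label{eq:up}\\
u\le\pi/3,\ G_L(\cos u)\le\eta\le\kappa_0&\implies L\ge\hat\tau(u)+\log_m\log(2/\eta)-C.\label{eq:low}
\end{align}
To see \eqref{eq:low}, fix $j$ with $G_j(\kappa_0)\le1/2$. Then $L+j\ge\hat\tau(u)$, and $\eta\ge G_{L+j}(\cos u)\ge(a_m^2G(1/2))^{m^{L+j-\hat\tau(u)}}$.

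\textbf{A lower bound for every dataset.} Let $\log n\ge C_0d$, and put $u=4\pi v\le\pi/6$. By averaging, some spherical cap of radius $u$ holds at least $nV(u)/2\ge8^D/2\ge2^D+1$ points. The corresponding principal submatrix shows that $\|\M[G_L]\|\ge2^DG_L(\cos2u)$. Now \eqref{eq:low} with $\eta=2^{-D}\kappa$ gives
\begin{equation}\label{eq:univ}
L_\kappa\ge\tau_1+\log_m(d+b)-C.
\end{equation}

\textbf{Far entries.} Let $w\ge1$. Suppose that, for all $j\ge0$, each point has at most $e^{w(j+1)}$ others within projective angle $2^{j+1}v$. Let $L\ge\tau_1+\log_m(w+b)+C$. Lemma~\ref{lem:iter}(a) gives $\hat\tau(2^jv)\le\tau_1-cj+O(1)$ while $2^jv\le\pi/2$. For large $C$, \eqref{eq:up} then bounds the entries in the shell $(2^jv,2^{j+1}v]$ by $e^{-(j+1)(w+b+2)}$. So the entries with $\vartheta_{ik}>v$ have absolute row sums at most $\kappa/3$.

For a packing, \eqref{eq:count} shows that all entries are of this kind and that $w=2d$ is admissible. With \eqref{eq:univ}, this proves (i).

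\textbf{Part (ii), upper bound.} The number of other points within projective angle $u$ of $x_i$ is binomial with mean at most $nu^D$. By Chernoff's bound, w.h.p.\ it is at most $6(nu^D+\log n)$ for all $i$ and all $u=2^jv$, $j\ge0$. So $w=d+\log\log n+3$ is admissible.

Let $L^*$ be the maximum in (ii). Put $z=\log n/d$ and $v'=n^{-8/(5D)}$. By Lemma~\ref{lem:iter}(a),
\[
L^*-\hat\tau(v')+C\ge\max\{\log_md-Cz,\ cz,\ \log_mb\}.
\]
A convex combination of the first two terms is at least $c'(\log d+z)\ge c'\log\log n$. Hence $m^{L^*-\hat\tau(v')}\ge c(\log\log n+b)$. Since $\hat\tau(v')\ge\hat\tau(v)$ and $m^{L^*-\tau_1}\ge d$, also $m^{L^*-\tau_1}\ge c(w+b)$.

Fix $\delta\in(0,1)$, and let $L\ge L^*+C_\delta$ with $C_\delta$ large. Each of the following three groups of entries has norm at most $\kappa/3$.
\begin{itemize}
\item Entries with $\vartheta_{ik}>v$ were bounded above.
\item There are at most $12\log n$ entries per row with $v'<\vartheta_{ik}\le v$. By \eqref{eq:up}, each is at most $\kappa/(36\log n)$ in modulus.
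\item The pairs with $\vartheta_{ik}\le v'$ form a matching w.h.p., since $n^3(v')^{2D}\to0$. With probability at least $1-\delta$, all projective angles exceed $\delta v^2$. Then \eqref{eq:up} bounds each of these entries by $\kappa/3$.
\end{itemize}

\textbf{Part (ii), lower bound.} Fix $R\ge1$, let $n\ge R$, and put $u=\pi(R/n^2)^{1/D}\le\pi/3$. The number of pairs with $\rho_{ik}\ge\cos u$ has mean at least $R/4$. By pairwise independence, its variance is at most its mean. So such a pair exists with probability at least $1-4/R$. Then \eqref{eq:low} gives $L_\kappa\ge\tau_2+\log_mb-C_R$. Combine this with \eqref{eq:univ}.

\textbf{Part (iii).} Put $s=(1-n^{-6/D})^{1/2}$. Lemma~\ref{lem:caps} gives $\PP(|T|\ge s)\le n^{-3}$, so w.h.p.\ all $|\rho_{ik}|\le s$. Put $s'=c_1\sqrt{\log n/d}$, with $c_1\le1/4$ so small that $s'\le1/4$. Integrating the density of $T$ over $[s',2s']$ gives $\PP(T\ge s')\ge n^{-1/2}$ for large $n$. So w.h.p.\ at least $\sqrt n/2$ of the $\rho_{1k}$ are at least $s'$. Bounding the norm below by the length of the first row, \eqref{eq:double} yields, for all $L$,
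\[
n^{1/5}(a_m^2s')^{m^L}\le\|\M[G_L]\|\le n\,s^{m^L}.
\]
Since $\log n\le C_0d$, both $\log(1/s)$ and $\log(1/(a_m^2s'))$ are comparable to $\log(2+d/\log n)$. Solving for $L$ proves (iii).
\end{proof}

\end{document}
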